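# A SHORT CONVERGENCE PROOF FOR ACTIVE-SET NEWTON METHODS FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Daryina, Izmailov and Solodov proved that an active-set Gauss–Newton method converges locally superlinearly to a weakly regular solution of a mixed complementarity problem, provided the smooth reformulation of the problem is 2-regular there. Their argument rests on the general theory of error bounds for 2-regular mappings. We give a short self-contained proof, in which that theory is replaced by one application of the mean-value theorem and compactness of the unit sphere. The derivative of the problem mapping is assumed to be Lipschitz continuous near the solution and directionally differentiable at it, and the rate obtained is quadratic. The same computation shows that 2-regularity is equivalent to a plain square-root error bound. It follows, without computing any derivative of the reformulation, that the two regularity assumptions together are strictly weaker than semistability.

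**Key words.** Mixed complementarity problem, active-set method, Gauss–Newton method, 2-regularity, error bound, semistability.

**AMS subject classifications.** 90C33, 65K05.

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$, and let $-\infty\le l_i<u_i\le+\infty$, $i=1,\dots,n$. The *mixed complementarity problem* (MCP) asks for a point $x\in\mathbf R^n$ such that, for every $i$,

$$l_i\le x_i\le u_i,\qquad F_i(x)>0\ \Rightarrow\ x_i=l_i,\qquad F_i(x)<0\ \Rightarrow\ x_i=u_i. \tag{1.1}$$

Nonlinear equations, nonlinear complementarity problems and Karush–Kuhn–Tucker (KKT) systems all have this form [4]. A solution $\bar x$ divides the indices into the sets

$$A=\{i\mid F_i(\bar x)=0\},\qquad N=\{i\mid F_i(\bar x)\ne0\},$$

$$A_+=\{i\in A\mid l_i<\bar x_i<u_i\},\qquad A_0=A\setminus A_+.$$

We split $N=N_l\cup N_u$ and $A_0=A_{0l}\cup A_{0u}$ according to whether $\bar x_i=l_i$ or $\bar x_i=u_i$. The set $A_0$ is allowed to be nonempty.

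Daryina, Izmailov and Solodov [1] estimate these sets by the technique of Facchinei, Fischer and Kanzow [3], fix the variables outside $A_+$ at their bounds, and solve $F_A(x)=0$ by the Gauss–Newton method. Their main result [1, Theorem 3.1] is local superlinear convergence under two conditions, weak regularity and 2-regularity. Our purpose is to give a simpler proof of it.

The only earlier proof known to us is the one in [1]. Its substantial step is an error bound, which is imported from Izmailov and Solodov [7, Theorem 4]. That work estimates the distance to the zero set of a general 2-regular mapping, whose zeros need not be isolated. An estimate of this kind asserts the existence of a zero near a given point. No existence statement is needed here, since the only zero of interest is $\bar x$. If the error bound fails along a sequence, then any limiting direction of that sequence violates the definition of 2-regularity.

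The tools we use for this are classical. Passing to a limiting direction is the usual way to characterize strong metric subregularity; see Dontchev and Rockafellar [2, Theorem 4E.1]. The closest general result is the Hölder version of Kruger, López, Yang and Zhu [8, Corollary 3.5], stated in terms of higher-order graphical derivatives. Second-order conditions for Hölder estimates of order $1/2$ are given by Gfrerer and Klatte [5], and the expansion (2.3) below is of the type used in [6, Theorem 2.10]. Our proof invokes none of these results and needs no set-valued derivatives.

Section 2 establishes the error bound. Section 3 derives identification, along the lines of [3, 1], and then convergence, by the standard Newton estimate. These two sections contain the whole proof of the main theorem. Section 4 shortens the comparison with semistability: the computation of first and second derivatives in [1, Proposition 2.1] is replaced by a scalar inequality. The results of [1] that are specific to KKT systems are not considered.

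Norms are Euclidean, $E$ is the identity matrix, and $x_I$ is the subvector of $x$ indexed by $I$. We write $\phi'(x;\xi)$ for the one-sided directional derivative. Throughout, $\bar x$ is a solution of MCP, and we make the following smoothness assumption.

**(S)** $F$ is differentiable near $\bar x$, and $F'$ is Lipschitz continuous near $\bar x$ and directionally differentiable at $\bar x$.

Every $C^2$ mapping satisfies (S). In [1], $F$ is taken to be "sufficiently smooth".

## 2 An Error Bound for MCP

Given $\psi:\mathbf R^2\to\mathbf R$, define $\Psi:\mathbf R^n\to\mathbf R^n$ by

$$\Psi_i(x)=\begin{cases}F_i(x),&\text{if neither bound is finite},\\ \psi(x_i-l_i,F_i(x)),&\text{if only } l_i \text{ is finite},\\ -\psi(u_i-x_i,-F_i(x)),&\text{if only } u_i \text{ is finite},\\ \psi\big(x_i-l_i,-\psi(u_i-x_i,-F_i(x))\big),&\text{if both bounds are finite}.\end{cases}$$

The choice $\psi(a,b)=\min\{a,b\}$ gives the *natural residual* $\Psi_{NR}$. Its $i$th component is the projection of $F_i(x)$ onto the interval $[x_i-u_i,\,x_i-l_i]$, so its zeros are the solutions of (1.1). The *smooth reformulation* $\Psi_S$ corresponds to

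$$\psi_S(a,b)=2ab-(\min\{0,a+b\})^2=\begin{cases}2ab,&\text{if } a+b\ge0,\\ -a^2-b^2,&\text{if } a+b<0.\end{cases} \tag{2.1}$$

This function has the same sign as $\min\{a,b\}$. Hence $\Psi_S$ has the same zeros as $\Psi_{NR}$, and in particular $\Psi_S(\bar x)=0$.

The gradient of $\psi_S$ is continuous and piecewise linear. Sums, products and compositions of locally Lipschitz, directionally differentiable mappings again have these two properties. By (S) and the chain rule, $\Psi_S'$ is therefore Lipschitz continuous near $\bar x$ and directionally differentiable at $\bar x$. Set

$$\Lambda=\Psi_S'(\bar x),\qquad Q(\xi)=(\Psi_S')'(\bar x;\xi)\,\xi,$$

and let $P$ be the orthogonal projector onto $(\operatorname{im}\Lambda)^\perp$.

**Definition 2.1** ([1]) The mapping $\Psi_S$ is *2-regular* at $\bar x$ if

$$\Lambda\xi=0,\quad Q(\xi)\in\operatorname{im}\Lambda\quad\Longrightarrow\quad\xi=0. \tag{2.2}$$

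The equivalence of (a) and (b) below is [1, Theorem 2.1]. Condition (c) is recorded there as a consequence of (b).

**Theorem 2.1** *Let $\bar x$ be a solution of MCP, and let* (S) *hold. The following are equivalent.*

(a) *$\Psi_S$ is 2-regular at $\bar x$.*

(b) *For some $M>0$ and all $x$ near $\bar x$,*
$$\|x-\bar x\|\le M\big(\|(E-P)\Psi_S(x)\|+\|P\Psi_S(x)\|^{1/2}\big).$$

(c) *For some $M>0$ and all $x$ near $\bar x$,*
$$\|x-\bar x\|\le M\|\Psi_S(x)\|^{1/2}.$$

**Proof.** We first show that if $t_k\to0+$ and $\xi^k\to\xi$, then

$$\Psi_S(\bar x+t_k\xi^k)=t_k\Lambda\xi^k+\tfrac12t_k^2\,Q(\xi)+o(t_k^2). \tag{2.3}$$

Fix $i$, and let $h_k(s)$ be the $i$th component of $\Psi_S(\bar x+s\xi^k)-s\Lambda\xi^k$. Since $h_k(0)=0$, Cauchy's mean-value theorem gives, for large $k$, a point $s_k\in(0,t_k)$ with

$$\frac{h_k(t_k)}{t_k^2}=\frac{h_k'(s_k)}{2s_k}=\frac12\left(\frac{\Psi_S'(\bar x+s_k\xi^k)-\Lambda}{s_k}\,\xi^k\right)_i .$$

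By Lipschitz continuity, $\Psi_S'(\bar x+s_k\xi^k)=\Psi_S'(\bar x+s_k\xi)+o(s_k)$. The right-hand side thus tends to $Q_i(\xi)/2$, which proves (2.3).

(a) ⇒ (b). If (b) fails, there are points $x^k=\bar x+t_k\xi^k$, with $t_k\to0+$ and $\|\xi^k\|=1$, such that

$$\Psi_S(x^k)=o(t_k),\qquad P\Psi_S(x^k)=o(t_k^2).$$

Pass to a subsequence along which $\xi^k\to\xi$. Dividing (2.3) by $t_k$ gives $\Lambda\xi=0$. Applying $P$ to (2.3), using $P\Lambda=0$, and dividing by $t_k^2$ gives $PQ(\xi)=0$. Since $\|\xi\|=1$, this contradicts (2.2).

(b) ⇒ (c). Near $\bar x$ we have $\|\Psi_S(x)\|\le1$, so each of the two terms in (b) is at most $\|\Psi_S(x)\|^{1/2}$.

(c) ⇒ (a). Suppose that $\Lambda\xi=0$ and $Q(\xi)=-2\Lambda\eta$ for some $\eta$. Take $t_k=1/k$ and $\xi^k=\xi+t_k\eta$. Then (2.3) reads $\Psi_S(\bar x+t_k\xi^k)=o(t_k^2)$. By (c), $t_k\|\xi^k\|=o(t_k)$, so $\xi=0$. ∎

The convergence proof uses only (a) ⇒ (c). The converse is used in Section 4.

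## 3 The Active-Set Newton Method

Let $\rho:\mathbf R_+\to\mathbf R_+$ satisfy

$$\rho(0)=0,\qquad \lim_{t\to0+}\rho(t)=0,\qquad \lim_{t\to0+}\rho(t)/\sqrt t=+\infty. \tag{3.1}$$

This covers both choices in [1], namely $\rho(t)=-1/\log t$ for small $t>0$, and $\rho(t)=t^\theta$ with $0<\theta<1/2$. With $r(x)=\rho(\|\Psi_S(x)\|)$, the index sets are estimated by

$$\begin{aligned}
A(x)&=\{i\mid |F_i(x)|\le r(x)\}, & N(x)&=\{1,\dots,n\}\setminus A(x),\\
A_0(x)&=\{i\in A(x)\mid \min\{|x_i-l_i|,|u_i-x_i|\}\le r(x)\}, & A_+(x)&=A(x)\setminus A_0(x),\\
N_l(x)&=\{i\in N(x)\mid x_i-l_i\le u_i-x_i\}, & N_u(x)&=N(x)\setminus N_l(x),\\
A_{0l}(x)&=\{i\in A_0(x)\mid x_i-l_i\le u_i-x_i\}, & A_{0u}(x)&=A_0(x)\setminus A_{0l}(x).
\end{aligned} \tag{3.2}$$

**Proposition 3.1** *Let* (S) *and* (3.1) *hold, and let $\Psi_S$ be 2-regular at the solution $\bar x$. For all $x$ near $\bar x$, each set in* (3.2) *equals the corresponding index set of $\bar x$.*

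**Proof.** Let $g$ be a real function that is Lipschitz continuous near $\bar x$ with constant $K$. If $g(\bar x)=0$, then Theorem 2.1(c) and (3.1) give, for $x$ near $\bar x$,

$$|g(x)|\le KM\|\Psi_S(x)\|^{1/2}\le r(x).$$

If $g(\bar x)\ne0$, then $|g(x)|>r(x)$ near $\bar x$, because $r(x)\to0$. Apply this to $F_i(x)$ and, when the bound in question is finite, to $x_i-l_i$ and $u_i-x_i$. This settles the first two rows of (3.2).

For $i\in N\cup A_0$, either $\bar x_i=l_i$ or $\bar x_i=u_i$. Since $l_i<u_i$, near $\bar x$ we have $x_i-l_i<u_i-x_i$ in the first case and the reverse strict inequality in the second. This settles the last two rows. ∎

Write $y=x_{A_+}$ and $\bar y=\bar x_{A_+}$. Let $x(y)$ be the point obtained from $y$ by setting $x_i=l_i$ on $A_{0l}\cup N_l$ and $x_i=u_i$ on $A_{0u}\cup N_u$. Then $x(\bar y)=\bar x$, so $\bar y$ is a zero of

$$\Phi(y)=F_A(x(y)).$$

With $J=\Phi'$, the Gauss–Newton iteration for this possibly overdetermined system is

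$$y^{k+1}=y^k-J^\dagger(y^k)\Phi(y^k),\qquad J^\dagger=(J^TJ)^{-1}J^T. \tag{3.3}$$

If $A_+=\emptyset$, the index sets already determine $\bar x$, and there is nothing to iterate.

**Definition 3.1** ([1]) The solution $\bar x$ is *weakly regular* if the matrix $J(\bar y)=\dfrac{\partial F_A}{\partial x_{A_+}}(\bar x)$ has rank $|A_+|$.

We can now prove [1, Theorem 3.1].

**Theorem 3.1** *Let $\bar x$ be a weakly regular solution of MCP, let* (S) *and* (3.1) *hold, and let $\Psi_S$ be 2-regular at $\bar x$.*

*For every $x^0\in\mathbf R^n$ close enough to $\bar x$, the sets* (3.2) *computed at $x^0$ are the index sets of $\bar x$. The iteration* (3.3) *formed with these sets and started at $y^0=x^0_{A_+}$ is well defined and converges to $\bar x_{A_+}$. The rate is quadratic, and in particular superlinear.*

**Proof.** The sets are correct by Proposition 3.1. By weak regularity and (S), there is a ball of radius $\varepsilon$ about $\bar y$ on which $J$ has full column rank, $\|J^\dagger\|$ is bounded by some $\beta$, and $J$ is Lipschitz continuous with some constant $K$. Decrease $\varepsilon$ so that $\beta K\varepsilon\le1$.

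Let $y^k$ lie in this ball, and put $e^k=y^k-\bar y$. Since $J^\dagger J=E$ and $\Phi(\bar y)=0$,

$$e^{k+1}=J^\dagger(y^k)\big(J(y^k)e^k-\Phi(y^k)\big)=J^\dagger(y^k)\int_0^1\big(J(y^k)-J(\bar y+se^k)\big)e^k\,ds.$$

Hence

$$\|e^{k+1}\|\le\tfrac12\beta K\|e^k\|^2\le\tfrac12\|e^k\|.$$

If $\|x^0-\bar x\|<\varepsilon$, the iterates therefore stay in the ball and converge quadratically to $\bar y$. ∎

The other methods of the class in [1] apply Newton's method to the square system $C(y)\Phi(y)=0$, where $C(y)$ is an $|A_+|\times|A|$ matrix. Suppose that $C$ has a locally Lipschitz derivative and that $C(\bar y)J(\bar y)$, the Jacobian of this system at $\bar y$, is nonsingular. Then the proof applies unchanged with $C\Phi$ in place of $\Phi$, because (3.3) is the Newton iteration when the system is square.

## 4 Comparison with Semistability

As in [1], we use the following characterization [4, Section 6.2]. The solution $\bar x$ is *semistable* if and only if, for some $M>0$ and all $x$ near $\bar x$,

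$$\|x-\bar x\|\le M\|\Psi_{NR}(x)\|. \tag{4.1}$$

By Theorem 2.1(c), passing from semistability to 2-regularity only requires a comparison of the sizes of $\Psi_{NR}$ and $\Psi_S$. For one-sided bounds, comparisons of this kind go back to Tseng [9]. Whether they extend to the nested formula for two-sided bounds is left unsettled in [1, Section 2]. The next lemma gives the extension we need.

**Lemma 4.1** *Fix $x$ and $i$. Let $w=(\Psi_{NR})_i(x)$, $v=(\Psi_S)_i(x)$ and $\delta=\min\{1,(u_i-l_i)/2\}$. If $|w|\le1$, then $|v|\ge\delta^2w^2$.*

**Proof.** Put $\mu=\max\{|a|,|b|\}$. If $a+b\ge0$, then $\max\{a,b\}=\mu$, and otherwise $\min\{a,b\}=-\mu$. In both cases (2.1) gives

$$\psi_S(a,b)=\kappa\min\{a,b\}\quad\text{for some }\kappa\ge\max\{|a|,|b|\}. \tag{4.2}$$

In particular, $|\psi_S(a,b)|\ge(\min\{a,b\})^2$, which covers the case of one finite bound. If neither bound is finite, then $|v|=|w|\ge w^2$.

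Let both bounds be finite, and put $a=x_i-l_i$, $b=u_i-x_i$ and $q=-\min\{b,-F_i(x)\}$. Applying (4.2) to the inner function, we get

$$w=\min\{a,q\},\qquad v=\psi_S(a,\kappa q)\quad\text{with }\kappa\ge\max\{|b|,|q|\}.$$

Let $m=\min\{a,\kappa q\}$. Applying (4.2) to the outer function gives $|v|\ge m^2$ and $|v|\ge|a||m|$. Since $a+b\ge2\delta$, one of the following cases occurs.

If $b\ge\delta$, then $m$ arises from $w$ by multiplying the two arguments of the minimum by the factors $1$ and $\kappa$, both at least $\delta$. Thus $|m|\ge\delta|w|$ and $|v|\ge\delta^2w^2$.

If $a\ge\delta$, then $|w|\le|q|$. Either $|m|=a\ge\delta w^2$, or $|m|=\kappa|q|\ge q^2\ge w^2$. Thus $|v|\ge\delta|m|\ge\delta^2w^2$. ∎

We now recover [1, Proposition 3.3].

**Proposition 4.1** *Under* (S)*, if the solution $\bar x$ is semistable, then it is weakly regular and $\Psi_S$ is 2-regular at $\bar x$. These two properties together do not imply semistability.*

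**Proof.** By Lemma 4.1, $\|\Psi_{NR}(x)\|=O(\|\Psi_S(x)\|^{1/2})$ near $\bar x$. So (4.1) implies condition (c) of Theorem 2.1, and hence 2-regularity.

Next take $x=x(y)$ with $y$ near $\bar y$. For $i\in N$, we have $x_i=\bar x_i$ and $F_i$ keeps its sign, so $(\Psi_{NR})_i(x)=0$. For $i\in A$, the interval $[x_i-u_i,x_i-l_i]$ contains $0$, so $|(\Psi_{NR})_i(x)|\le|F_i(x)|$. Thus (4.1) yields $\|y-\bar y\|\le M\|\Phi(y)\|$. Setting $y=\bar y+t\zeta$ and letting $t\to0+$ gives $\|\zeta\|\le M\|J(\bar y)\zeta\|$ for all $\zeta$, which is weak regularity.

The last assertion is shown by Example 4.1. ∎

**Example 4.1** We use the data of [1, Example 3.1]: $n=2$, $l_i=0$, $u_i=+\infty$, $F(x)=((x_1-1)^2,\ x_1+x_2-1)$ and $\bar x=(1,0)$. Here $A=\{1,2\}$, $A_+=\{1\}$ and $J(\bar y)=(0,1)^T$, so $\bar x$ is weakly regular.

Let $x=(1+s,t)$ with $|s|\le1/2$, and let $w=\min\{t,s+t\}$. Then

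$$(\Psi_S)_1(x)=2(1+s)s^2\ge s^2,\qquad |(\Psi_S)_2(x)|\ge w^2,\qquad |t|\le|s|+|w|.$$

Hence $\|x-\bar x\|\le2|s|+|w|\le3\|\Psi_S(x)\|^{1/2}$, and $\Psi_S$ is 2-regular at $\bar x$ by Theorem 2.1. On the other hand, $\Psi_{NR}(1+s,0)=(s^2,0)$ for small $s>0$, so (4.1) fails.

## References

[1] A.N. Daryina, A.F. Izmailov, and M.V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM Journal on Optimization*, 15:409–429, 2004. Statement numbers refer to the version of April 5, 2004.

[2] A.L. Dontchev and R.T. Rockafellar. *Implicit Functions and Solution Mappings*. Second edition. Springer, New York, 2014.

[3] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1999.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

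[5] H. Gfrerer and D. Klatte. Lipschitz and Hölder stability of optimization problems and generalized equations. arXiv:1611.08227, 2016.

[6] H. Gfrerer and J.V. Outrata. On Lipschitzian properties of implicit multifunctions. arXiv:1611.08260, 2016.

[7] A.F. Izmailov and M.V. Solodov. Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications. *Mathematical Programming*, 89:413–435, 2001.

[8] A.Y. Kruger, M.A. López, X. Yang, and J. Zhu. Isolated calmness and sharp minima via Hölder graphical derivatives. arXiv:2106.08149, 2021.

[9] P. Tseng. Growth behavior of a class of merit functions for the nonlinear complementarity problem. *Journal of Optimization Theory and Applications*, 89:17–37, 1996.
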